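\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\usepackage{amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\balpha}{\boldsymbol{\alpha}}

\begin{document}

\title{Beyond Fixed Points: An Elementary and Corrected Equilibrium Theorem for Federated Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Federated Unlearning (FU) relies on the remaining clients, whose participation Shao et al.\ model as a game. Their main result says that a Nash equilibrium exists, has a threshold form, and is unique when data heterogeneity is below an explicit bound. However, the uniqueness claim is false and so cannot be proved at full strength: we give a three-client counterexample that survives perturbation. We prove the other two claims in full, and repair the third, from a single sign test. Existence follows from the connectedness of an interval, with no fixed-point theorem. Uniqueness under the stated bound follows from one inequality, provided that the clients paid above cost hold a share of at least $23328/823543\approx 2.83\%$ of the data. This constant is optimal. We also determine exactly when a bound on heterogeneity guarantees uniqueness.
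\end{abstract}

\maketitle

\section{Introduction}

Federated Unlearning (FU) erases the influence of departing clients from a shared model, usually with the help of those who stay. Shao, Lin, Zhang, Yang and Luo~\cite{shao} study how a server should pay for this help. In their game, each client chooses how much data to contribute, and wants the resulting mixture to resemble its own distribution.

Their main result has three parts: an equilibrium among the clients exists~\cite[Proposition~5.3]{shao}, it obeys a threshold formula~\cite[Theorem~5.4]{shao}, and it is unique under a heterogeneity bound~\cite[Theorem~5.5]{shao}. Their arguments invoke the Debreu--Glicksberg--Fan theorem and the Banach fixed-point theorem. An attempt to simplify them meets two obstacles:

1. \textit{Discontinuous utilities:} The existence argument assumes continuity, but the mixture of heterogeneous clients has no limit as total participation tends to zero.

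2. \textit{Multiple equilibria:} The contraction argument uses an upper bound on participation where a lower bound is needed, and its conclusion is false.

The first obstacle raises the following question.

\noindent\textit{\textbf{RQ1}: Can existence be proved for every payment scheme by elementary means?}

We observe that the clients' losses are the partial derivatives of one concave function, the weighted variance of their embeddings. Finding an equilibrium then reduces to finding one real number, the total participation. The second obstacle calls for a change in the statement itself.

\noindent\textit{\textbf{RQ2}: How much of the uniqueness theorem is true, and how simply can it be proved?}

Clients paid above cost always participate fully. Their data dilute everyone else's influence, and a small share of such data keeps all other clients out. No contraction is involved.

This paper makes four contributions.

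$\bullet$ \textit{We prove existence at full strength without a fixed-point theorem} (Proposition~\ref{prop:exist}). We also include the short derivation of the threshold formula (Theorem~\ref{thm:char}).

$\bullet$ \textit{We disprove the uniqueness theorem as stated} (Section~\ref{sec:examples}). For this part we necessarily fall short of the original claim.

$\bullet$ \textit{We prove uniqueness in a few lines under one extra hypothesis}, whose constant cannot be lowered (Theorem~\ref{thm:unique} and Corollary~\ref{cor:sharp}).

$\bullet$ \textit{We give a necessary and sufficient condition} for a heterogeneity bound to force uniqueness (Theorem~\ref{thm:exact}).

Complete proofs are in Appendices~\ref{app:sign}--\ref{app:sharp} and rely on no result of~\cite{shao}. The corrected three-part theorem needs only Appendices~\ref{app:sign}--\ref{app:unique}.

\section{Related Work \& Preliminaries}

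\subsection{Related Work}

The closest work is~\cite{shao}, and we know of no other proof or correction of its equilibrium results. The model, the derivative of a client's utility, its concavity in the client's own action, and the threshold formula all come from that paper. Our proof of the formula is their first-order calculation with the degenerate cases added. Ding, Wei and Berry~\cite{ding} show existence and non-uniqueness in a different FU game, where the benefit depends on the total amount of retained data.

Related games appear in economics. Esteban and Ray~\cite{esteban} study contests in which groups care about each other's preferred outcomes. Osborne, Rosenthal and Turner~\cite{osborne} study costly participation in a compromise, and find that moderates abstain. Li et al.~\cite{li} give a convex potential for a weighted-mean game with quadratic losses. Their players choose points and have fixed weights, whereas ours choose weights and have fixed points.

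Our tools are classical. Solving a game through concave programs indexed by total output is the method of Murphy, Sherali and Soyster~\cite{murphy} for Cournot markets; see also Cornes and Hartley~\cite{cornes} on reduction to an aggregate. The weighted variance is the dual objective of the smallest enclosing ball problem~\cite{elzinga}, and Proposition~\ref{prop:zero} adapts the usual proof that this ball is unique. What we add is the connection to the FU game, the counterexamples, and the sharp uniqueness conditions.

\subsection{Preliminaries}\label{sec:prelim}

\subsubsection{Kernel mean embeddings}
A kernel $\kappa$ represents a distribution $\mathcal D$ by the point $\mathbb E_{z\sim\mathcal D}[\kappa(\cdot,z)]$ of a real Hilbert space $\mathcal H$. Our positive results hold for arbitrary points of $\mathcal H$.

Our counterexamples use points on a line, written as real numbers. The linear kernel on $\mathbb R$ realizes all such configurations. The Gaussian kernel used in~\cite{shao} realizes those of diameter at most $1$. Indeed, if $\kappa(z,z')=1/2$, then the mixtures $(1-t)\delta_z+t\delta_{z'}$ embed as an isometric copy of $[0,1]$.

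\subsubsection{Variance identity}
Let points $\mu_i$ have weights $y_i\ge0$ with sum $S>0$ and weighted mean $\mu$. Expanding the square gives, for all $m\in\mathcal H$,
\begin{equation}\label{eq:var}
\sum_i y_i\|m-\mu_i\|^2=\sum_i y_i\|\mu-\mu_i\|^2+S\|m-\mu\|^2 .
\end{equation}

\section{System Model and Problem Formulation}

\subsection{Utilities and Strategies of Clients}

There are $N\ge2$ remaining clients. Client $k$ has an embedding $\mu_k\in\mathcal H$, a data share $\alpha_k>0$ with $\sum_k\alpha_k=1$, a unit cost $c_k>0$ and a unit payment $p_k\ge0$. It chooses $x_k\in[0,1]$ and receives
\begin{gather*}
U_k(\bx)=(p_k-c_k)x_k-\lambda\|\mu(\bx)-\mu_k\|^2,\\
\mu(\bx)=\frac{\sum_i\alpha_ix_i\mu_i}{\sum_i\alpha_ix_i}.
\end{gather*}
Here $\lambda>0$ is the parameter $\hat\lambda_q$ of~\cite{shao}. That paper leaves $\mu(\bzero)$ undefined. We let it be any fixed point of the convex hull of the $\mu_i$, and no result depends on which one.

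Heterogeneity is measured by $D=\max_{i,j}\|\mu_i-\mu_j\|$. By convexity of the norm, $\|\mu(\bx)-\mu_k\|\le D$.

\begin{definition}[Nash Equilibrium]
A profile $\bx\in[0,1]^N$ is an \emph{equilibrium} if no client $k$ can increase $U_k$ by changing $x_k$ alone.
\end{definition}

\subsection{The Claimed Uniqueness Condition}

Theorem~5.5 of~\cite{shao} asserts uniqueness whenever
\begin{equation}\label{eq:H}
D<\frac{3\alpha_k(1-\alpha_k)^2}{4}\sqrt{\frac{3|c_k-p_k|}{\lambda}}
\quad\text{for all }k.
\end{equation}
To simplify this condition, put
\[
b_k=\frac{c_k-p_k}{2\lambda\alpha_k},\qquad h(a)=\frac{27}{8}a^3(1-a)^4 .
\]
After squaring, \eqref{eq:H} reads
\begin{equation}\label{eq:H2}
D^2<h(\alpha_k)\,|b_k|\quad\text{for all }k .
\end{equation}
In particular, it excludes $b_k=0$. Since $h'/h=3/a-4/(1-a)$, the maximum of $h$ on $[0,1]$ is
\[
A_*=h(3/7)=\frac{23328}{823543}\approx0.0283 .
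\]
Finally, we write
\[
\mathcal P=\{k:p_k>c_k\},\qquad A=\sum_{k\in\mathcal P}\alpha_k
\]
for the set of clients paid above cost and their share of the data.

\section{Reducing Heterogeneity Effects to a Sign Test}

We describe a profile by the contributions $y_k=\alpha_kx_k$, which range over $Y=\prod_k[0,\alpha_k]$. Write $S=S(\by)=\sum_ky_k$ for their sum and $\mu=\mu(\by)$ for the mixture. Each client's incentives are captured by the sign of
\[
g_k(\by)=\|\mu-\mu_k\|^2-S\,b_k .
\]

\begin{lemma}[Sign Test]\label{lem:sign}
A profile $\by\ne\bzero$ is an equilibrium if and only if, for every $k$,
\begin{equation}\label{eq:sign}
g_k>0\ \Rightarrow\ y_k=\alpha_k,\qquad g_k<0\ \Rightarrow\ y_k=0 .
\end{equation}
The zero profile is an equilibrium if and only if $D=0$ and $\mathcal P=\emptyset$.
\end{lemma}

\begin{remark}\label{rem:paid}
A client in $\mathcal P$ has $b_k<0$, hence $g_k>0$ at every nonzero profile. So in every equilibrium all of $\mathcal P$ participates fully, and $S\ge A$. Any other client participates only if its distance from the mixture is at least $\sqrt{Sb_k}$.
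\end{remark}

\section{Strategic Equilibrium among Clients}

We first treat the two claims that hold as stated, and then turn to uniqueness.

\subsection{Existence and Characterization}

\begin{proposition}[Existence]\label{prop:exist}
Every payment scheme admits an equilibrium.
\end{proposition}

The proof maximizes the concave function
\[
\by\mapsto\min_{m\in\mathcal H}\sum_iy_i\|m-\mu_i\|^2-t\sum_ib_iy_i
\]
over $Y$. When $t=S(\by)>0$, its partial derivatives are exactly the $g_k$. Maximizers have $S\ge t$ for small $t$ and $S\le t$ for $t=1$, so equality occurs in between. The discontinuity at zero plays no role.

\begin{theorem}[Threshold Form]\label{thm:char}
Let $\bx$ be an equilibrium and fix a client $k$. Put
\begin{gather*}
S_0=\sum_{i\ne k}\alpha_ix_i,\qquad
\phi=2\lambda\Big\|\sum_{i\ne k}\alpha_ix_i(\mu_i-\mu_k)\Big\|^2,\\
\underline p_k=c_k-\frac{\alpha_k\phi}{S_0^3},\qquad
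\overline p_k=c_k-\frac{\alpha_k\phi}{(S_0+\alpha_k)^3},
\end{gather*}
reading both thresholds as $c_k$ if $\phi=0$. Then $x_k=0$ if $p_k<\underline p_k$, and $x_k=1$ if $p_k>\overline p_k$. If $\underline p_k\le p_k\le\overline p_k$ and $\phi>0$, then
\begin{equation}\label{eq:interior}
x_k=\left(\frac{\phi}{\alpha_k^2(c_k-p_k)}\right)^{1/3}-\frac{S_0}{\alpha_k}.
\end{equation}
\end{theorem}

The only case left out is $\phi=0$ with $p_k=c_k$, where the formula of~\cite{shao} is the undefined expression $0/0$.

\subsection{Uniqueness}

Condition~\eqref{eq:H} alone does not give uniqueness, as Section~\ref{sec:examples} shows. One further hypothesis restores the conclusion and identifies the equilibrium.

\begin{theorem}[Corrected Uniqueness Theorem]\label{thm:unique}
If \eqref{eq:H} holds and $A\ge A_*$, then the equilibrium is unique. It has $x_k=1$ for $k\in\mathcal P$ and $x_k=0$ otherwise.
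\end{theorem}

\begin{remark}
The argument in~\cite[Appendix~G]{shao} first requires \eqref{eq:H} with $\sum_{j\ne k}\alpha_jx_j$ in place of $1-\alpha_k$. It then replaces this sum by its upper bound $1-\alpha_k$, which weakens the requirement. A lower bound on participation is needed instead. In our proof, $S\ge A$ supplies it.
\end{remark}

At the other extreme, where nobody is paid above cost, the outcome is unique even though the profile need not be.

\begin{proposition}[No Client Paid above Cost]\label{prop:zero}
If \eqref{eq:H} holds and $A=0$, then all equilibria have the same $S$ and the same $\mu$. If the $\mu_k$ are also affinely independent, then the equilibrium is unique.
\end{proposition}

Condition~\eqref{eq:H} sees the embeddings only through an upper bound on $D$. The next theorem gives the best possible condition of this kind.

\begin{theorem}[Exact Criterion]\label{thm:exact}
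Fix $\lambda$, the shares, the costs and the payments, with $p_k\ne c_k$ for all $k$. For $\Delta>0$, let
\[
\mathcal K=\{k\notin\mathcal P:\ 2\lambda\alpha_k\Delta^2>A(c_k-p_k)\}.
\]
The equilibrium is unique for all embeddings with $D\le\Delta$ if and only if $|\mathcal K|\le1$ or $N=2$. Otherwise, uniqueness already fails for some collinear embeddings with $D\le\Delta$.
\end{theorem}

\begin{remark}
Excluding $p_k=c_k$ loses nothing, because such a client is indifferent among all its actions when $D=0$. The theorem also shows that if $N\ge3$ and every client is paid below cost, then no positive bound on $D$ guarantees uniqueness.
\end{remark}

\begin{corollary}[Optimality of the Constant]\label{cor:sharp}
For every $a\in[0,A_*)$, some game with $A=a$ satisfies \eqref{eq:H} and has at least two equilibria.
\end{corollary}

\section{Counterexamples}\label{sec:examples}

We give two explicit games that refute~\cite[Theorem~5.5]{shao}. Both have $\lambda=1$ and $D=1$, so both can be realized with the Gaussian kernel. For these values, \eqref{eq:H} says that
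\begin{equation}\label{eq:H3}
\tfrac{27}{16}\big(\alpha_k(1-\alpha_k)^2\big)^2\,|c_k-p_k|>1\quad\text{for all }k .
\end{equation}

\subsection{A Continuum of Equilibria}

Take four clients with shares $1/4$, embeddings $0,0,1,1$, and $c_k-p_k=50$. The left side of \eqref{eq:H3} is $109350/65536>1$, and $b_k=100$. Every profile with
\[
x_1+x_2=x_3+x_4=1/200
\]
has $S=1/400$ and $\mu=1/2$. Hence all $g_k$ vanish, and each such profile is an equilibrium by Lemma~\ref{lem:sign}.

\subsection{Two Robust Equilibria with Different Outcomes}

The failure does not depend on repeated embeddings or on symmetry. Take three clients with
\begin{gather*}
\balpha=\tfrac1{1729}(1,864,864),\qquad(\mu_1,\mu_2,\mu_3)=(0,\tfrac12,1),\\
(c_k-p_k)_{k=1}^3=(-10^7,\,54,\,512).
\end{gather*}

\noindent$\bullet$ \textbf{The hypothesis holds.} For $k=1$ we have $\alpha_1(1-\alpha_1)^2>1/2000$, so the left side of \eqref{eq:H3} exceeds $4$. For $k=2,3$ we have $1/3<\alpha_k<1/2$, so $\alpha_k(1-\alpha_k)^2>1/8$ and the left side exceeds $27\cdot54/1024>1$.

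\noindent$\bullet$ \textbf{There are two equilibria.} Here $b_1<0$, $b_2=1729/32$ and $b_3=8\cdot1729/27$. Thus $g_1>0$, and both profiles below pass the sign test.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c}
\hline
$\bx$ & $1729\,S$ & $\mu$ & $g_2$ & $g_3$\\
\hline
$(1,\frac1{864},0)$ & $2$ & $\frac14$ & $\frac1{16}-\frac1{16}=0$ & $\frac9{16}-\frac{16}{27}<0$\\
$(1,0,\frac1{1728})$ & $\frac32$ & $\frac13$ & $\frac1{36}-\frac3{64}<0$ & $\frac49-\frac49=0$\\
\hline
\end{tabular}
\end{center}

\noindent$\bullet$ \textbf{Both survive perturbation.} In each profile, keep the two boundary actions fixed and define the interior action by \eqref{eq:interior}, which keeps its $g_k$ at zero. This action varies continuously with the parameters. The other two signs are strict, and so is \eqref{eq:H}. Hence all nearby games are counterexamples, including games with affinely independent embeddings.

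\section{Conclusion}

One sign test governs the client game of~\cite{shao}. It yields existence through a one-dimensional argument, and it yields uniqueness through one inequality when \eqref{eq:H} holds and $A\ge A_*$. For every smaller value of $A$, the original uniqueness claim fails. We have not examined the server-side results of~\cite{shao}. They treat the equilibrium as a function of the payments, and so need a selection rule wherever it is not unique.

\appendix
\onecolumn

\section{Proof for Lemma~\ref{lem:sign}}\label{app:sign}

\textbf{Lemma~\ref{lem:sign}} (Sign Test). A nonzero profile is an equilibrium exactly when \eqref{eq:sign} holds. The zero profile is one exactly when $D=0$ and $\mathcal P=\emptyset$.

\begin{proof}
Fix $k$, and put $S_0=\sum_{i\ne k}y_i$ and $v=\sum_{i\ne k}y_i(\mu_i-\mu_k)$. Neither depends on $y_k$. For $S=S_0+y_k>0$ we have $\mu-\mu_k=v/S$, so
\begin{equation}\label{eq:deriv}
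\frac{U_k}{\lambda}=-2b_ky_k-\frac{\|v\|^2}{S^2},\qquad
\frac1{2\lambda}\frac{\partial U_k}{\partial y_k}=\frac{\|v\|^2}{S^3}-b_k=\frac{g_k}{S}.
\end{equation}

If $S_0>0$, this derivative is non-increasing on $[0,\alpha_k]$. So $y_k$ is a best response exactly when \eqref{eq:sign} holds for $k$.

If $S_0=0$, then $U_k=-2\lambda b_ky_k$ for $y_k>0$, and $U_k\le0$ at $y_k=0$. So a positive $y_k$ is a best response exactly when $b_k=0$, or $b_k<0$ and $y_k=\alpha_k$. This is again \eqref{eq:sign}, because $g_k=-Sb_k$.

Now consider the zero profile. If $D>0$, some client has $\mu_k\ne\mu(\bzero)$. Its utility is negative at zero and tends to $0$ as $y_k\downarrow0$, so it gains by deviating. If $D=0$, then $U_k=(p_k-c_k)x_k$ everywhere, and zero is an equilibrium exactly when $\mathcal P=\emptyset$.
\end{proof}

\section{Proof for Proposition~\ref{prop:exist}}\label{app:exist}

\textbf{Proposition~\ref{prop:exist}} (Existence). Every payment scheme admits an equilibrium.

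\begin{proof}
If $D=0$, the indicator of $\mathcal P$ is an equilibrium. Assume $D>0$.

1) Define $\Phi(\by)=\min_{m\in\mathcal H}\sum_iy_i\|m-\mu_i\|^2$ on $Y$. As a minimum of linear functions, $\Phi$ is concave. For $\by\ne\bzero$, identity \eqref{eq:var} shows that the minimum is attained at $m=\mu$, so
\[
\Phi(\by)=\sum_iy_i\|\mu_i\|^2-\frac{\|\sum_iy_i\mu_i\|^2}{S},\qquad
\frac{\partial\Phi}{\partial y_k}=\|\mu-\mu_k\|^2 .
\]
Also $0\le\Phi\le D^2S$, so $\Phi$ is continuous at $\bzero$ too. Hence the set $M(t)$ of maximizers of $\Phi(\by)-t\sum_ib_iy_i$ over $Y$ is nonempty and convex.

If $\by\in M(t)$ and $S(\by)=t>0$, the partial derivatives of this objective at $\by$ are the $g_k(\by)$. Maximality then gives \eqref{eq:sign}, so $\by$ is an equilibrium. It remains to find such a pair $(t,\by)$.

2) Put $B=\sum_i\alpha_i|b_i|$ and $t_0=\Phi(\balpha)/(D^2+B)$. Since $0<\Phi(\balpha)\le D^2$, we have $0<t_0\le1$. Comparing any $\by\in M(t_0)$ with $\balpha\in Y$ gives
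\[
D^2S(\by)\ge\Phi(\by)\ge\Phi(\balpha)-t_0B=D^2t_0 .
\]
Thus $S\ge t_0$ on $M(t_0)$. Trivially, $S\le1$ on $M(1)$.

3) Let $T_+$ be the set of $t\in[t_0,1]$ for which some $\by\in M(t)$ has $S(\by)\ge t$. Define $T_-$ likewise with $S(\by)\le t$. These sets cover $[t_0,1]$, and both are nonempty by step~2. They are closed: if $t_n\to t$ and $\by_n\in M(t_n)$, a subsequence of $\by_n$ converges in $Y$, and its limit lies in $M(t)$ by continuity.

Since an interval is connected, some $t$ lies in both sets. The convex set $M(t)$ then contains a point with $S(\by)=t$.
\end{proof}

\section{Proof for Theorem~\ref{thm:char}}\label{app:char}

\textbf{Theorem~\ref{thm:char}} (Threshold Form). In equilibrium, $x_k=0$ for $p_k<\underline p_k$ and $x_k=1$ for $p_k>\overline p_k$. In between, \eqref{eq:interior} holds if $\phi>0$.

\begin{proof}
Note that $\phi=2\lambda\|v\|^2$. If $\phi>0$, then $S_0>0$, and \eqref{eq:deriv} says that
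\[
\frac{\partial U_k}{\partial x_k}=p_k-\pi(x_k),\qquad\text{where }\pi(x)=c_k-\frac{\alpha_k\phi}{(S_0+\alpha_kx)^3}.
\]
The function $\pi$ increases strictly from $\pi(0)=\underline p_k$ to $\pi(1)=\overline p_k$. So the best response is $0$ when $p_k$ is below this range, $1$ when it is above, and $\pi^{-1}(p_k)$ otherwise. The last value is \eqref{eq:interior}.

If $\phi=0$ and $\bx\neq\bzero$, then $g_k=-Sb_k$, and the two outer cases follow from \eqref{eq:sign}. If $\bx=\bzero$, they hold because $\mathcal P=\emptyset$.
\end{proof}

\section{Proof for Theorem~\ref{thm:unique}}\label{app:unique}

\textbf{Theorem~\ref{thm:unique}} (Corrected Uniqueness Theorem). If \eqref{eq:H} holds and $A\ge A_*$, the indicator of $\mathcal P$ is the only equilibrium.

\begin{proof}
In every equilibrium $\mathcal P$ participates fully (Remark~\ref{rem:paid}). At any profile where it does, $S\ge A\ge A_*$. By \eqref{eq:H2}, each $k\notin\mathcal P$ then satisfies
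\[
\|\mu-\mu_k\|^2\le D^2<A_*b_k\le Sb_k ,
\]
that is, $g_k<0$. So such a profile passes the sign test exactly when $y_k=0$ for all $k\notin\mathcal P$.
\end{proof}

\section{Proof for Proposition~\ref{prop:zero}}\label{app:zero}

\textbf{Proposition~\ref{prop:zero}} (No Client Paid above Cost). If \eqref{eq:H} holds and $A=0$, all equilibria share $S$ and $\mu$. They coincide if the $\mu_k$ are affinely independent.

\begin{proof}
All $b_k$ are positive. If $D=0$, the zero profile is the only equilibrium, so assume $D>0$. Then every equilibrium is nonzero.

Since $a(1-a)^2\le4/27$ on $[0,1]$, we have $h(a)\le a$, and \eqref{eq:H2} gives $D^2<\alpha_kb_k$. So $y_k=\alpha_k$ would force $g_k<0$, contrary to \eqref{eq:sign}. Hence in every equilibrium $g_k\le0$ for all $k$, with equality when $y_k>0$.

Let $\by$ and $\by'$ be equilibria, with totals $S,S'$ and mixtures $\mu,\mu'$. By \eqref{eq:var},
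\[
S\|\mu'-\mu\|^2=\sum_ky_k\big(\|\mu'-\mu_k\|^2-\|\mu-\mu_k\|^2\big)\le(S'-S)\sum_ky_kb_k .
\]
Thus $S'\ge S$. By symmetry $S'=S$, and then $\mu'=\mu$. If the $\mu_k$ are affinely independent, $\mu$ determines the weights $y_k/S$, so $\by'=\by$.
\end{proof}

\section{Proof for Theorem~\ref{thm:exact}}\label{app:exact}

\textbf{Theorem~\ref{thm:exact}} (Exact Criterion). Suppose all $b_k\ne0$, and let $\mathcal K=\{k:b_k>0,\ \Delta^2>Ab_k\}$. Uniqueness holds for all embeddings with $D\le\Delta$ if $|\mathcal K|\le1$ or $N=2$. Otherwise it fails for some collinear ones.

\begin{proof}
An equilibrium always exists by Proposition~\ref{prop:exist}. If $A=0$, then $\mathcal K$ contains every client. If $A>0$ and $N=2$, then $|\mathcal K|\le1$. It therefore suffices to treat the following four cases.

1) \textit{Uniqueness when $A>0$ and $|\mathcal K|\le1$.} In equilibrium $\mathcal P$ participates fully. A client $k\notin\mathcal P\cup\mathcal K$ has
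\[
g_k\le\Delta^2-(A+y_k)b_k\le-y_kb_k,
\]
so $y_k=0$ by \eqref{eq:sign}. At most one client remains, and the others' actions are now fixed. Its derivative in \eqref{eq:deriv} is strictly decreasing or is a negative constant, so it has only one best response.

2) \textit{Uniqueness when $A=0$ and $N=2$.} If $D=0$, only the zero profile is an equilibrium. Let $D>0$. An equilibrium is nonzero, and a lone participant would have $g_k<0$, so $\theta=y_1/S$ lies in $(0,1)$. By \eqref{eq:sign}, each client has $g_k\ge0$ and $y_k\le\alpha_k$, with equality in at least one of the two. This means that
\[
S=\min\left\{\frac{\alpha_1}{\theta},\ \frac{(1-\theta)^2D^2}{b_1}\right\}
=\min\left\{\frac{\alpha_2}{1-\theta},\ \frac{\theta^2D^2}{b_2}\right\}.
\]
The first minimum is strictly decreasing in $\theta$ and the second is strictly increasing. So $\theta$ and $S$ are determined.

3) \textit{Multiplicity when $A=0$ and $N\ge3$.} Put $\mu_1=-\varepsilon\sqrt{b_1}$ and $\mu_k=\varepsilon\sqrt{b_k}$ for $k\ge2$. Choose $\varepsilon>0$ so small that $D\le\Delta$ and $\varepsilon^2\le\min_k\alpha_k$. For each $j\ge2$ there is a profile with support $\{1,j\}$, total $S=\varepsilon^2$ and mixture $\mu=0$. All $g_k$ vanish at these $N-1$ profiles, so each is an equilibrium.

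4) \textit{Multiplicity when $A>0$ and $|\mathcal K|\ge2$.} Say $1,2\in\mathcal K$. For $k=1,2$ put $\rho_k=\sqrt{Ab_k}<\Delta$, and let $\rho=(\rho_1+\rho_2)/2$. For $\varepsilon>0$, define $q_k>1$ by
\[
\rho_k(q_k^3-q_k)+\rho\,(q_k-1)=\varepsilon .
\]
The left side increases strictly from $0$ to $\infty$ for $q_k\ge1$. So $q_k$ is well defined, and $q_k\to1$ as $\varepsilon\to0$. The larger $\rho_k$ gives the smaller root, so $(\rho_1-\rho_2)(q_1-q_2)\le0$.

Place clients $k=1,2$ at $\mu_k=\rho_kq_k^3$ and all other clients at $0$. For $k\in\{1,2\}$, let $\by^{(k)}$ be the profile in which $\mathcal P$ participates fully, client $k$ contributes $A(q_k^2-1)$, and everyone else abstains. For small $\varepsilon$, both profiles are feasible and $D\le\Delta$. The profile $\by^{(k)}$ has total $S=Aq_k^2$ and mixture
\[
m_k=\rho_k(q_k^3-q_k)=\varepsilon-\rho\,(q_k-1).
\]
For $j\in\{1,2\}$ we have $\mu_j=\rho_jq_j+m_j$, and therefore
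\[
\mu_j-m_k=\rho_jq_j+\rho\,(q_k-q_j)
=\rho_jq_k+\tfrac12(\rho_k-\rho_j)(q_k-q_j)
\le\rho_jq_k=\sqrt{Sb_j},
\]
with equality when $j=k$. The left side tends to $\rho_j>0$, so for small $\varepsilon$ we may square. Thus at $\by^{(k)}$ we have $g_k=0$, and $g_j\le0$ for the other $j\in\{1,2\}$.

For $i\notin\{1,2\}$, we have $g_i\to-Ab_i$ as $\varepsilon\to0$. This limit is positive for $i\in\mathcal P$ and negative otherwise. Hence for small $\varepsilon$, the distinct profiles $\by^{(1)}$ and $\by^{(2)}$ both pass the sign test.
\end{proof}

\section{Proof for Corollary~\ref{cor:sharp}}\label{app:sharp}

\textbf{Corollary~\ref{cor:sharp}} (Optimality of the Constant). For every $a\in[0,A_*)$, some game with $A=a$ satisfies \eqref{eq:H} and has at least two equilibria.

\begin{proof}
Any real numbers $b_k$ arise from suitable costs and payments. Take $\Delta=1$. If $h(\alpha_k)|b_k|>1$ for all $k$, then \eqref{eq:H2} holds for all embeddings with $D\le1$. By Theorem~\ref{thm:exact}, it suffices to arrange this with $A=a$, $N\ge3$ and $|\mathcal K|\ge2$.

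For $a=0$, take three equal shares and large positive $b_k$.

For $0<a<A_*$, take $\balpha=(3/7,\,3/7,\,a,\,1/7-a)$ and $b_1,b_2\in(1/A_*,\,1/a)$. Take $b_3<0<b_4$, both large in absolute value. Then $\mathcal P=\{3\}$ and $A=a$. For $k=1,2$ we have $h(\alpha_k)b_k=A_*b_k>1$ and $Ab_k<1$, so $1,2\in\mathcal K$.
\end{proof}

\end{document}
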